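\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bs}{\texttt{BS}\xspace}
\newcommand{\ubs}{\texttt{U-BS}\xspace}
\newcommand{\tbs}{\texttt{T-BS}\xspace}
\newcommand{\xc}{\texttt{X3C}\xspace}

\title{On a Simpler Analysis of the Bike Spreading Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a free-floating bike-sharing system, every ride moves a bike at no cost to the operator.
The Bike Spreading problem of Costa and Silvestri asks where a few batches of bikes should be left so that these rides scatter them well.
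Their main result is that two versions of the problem are NP-complete, and that a greedy algorithm approximates one of them within $1-1/e$.
We give a simpler proof of this result, under the same convention of unit-cost arithmetic.
Their two reductions are replaced by one that has no gadgets: a list of triples is read as the adjacency lists of a graph, and the spread equals the number of bikes exactly when no two bikes meet.
The approximation guarantee is derived from one inequality between square roots, with a smaller time bound.
The only outside result needed is the NP-hardness of Exact Cover by 3-Sets.
\end{abstract}

\section{Introduction}
A \emph{free-floating bike-sharing system} has no docks, and it is useful only where a bike can be found within a short walk.
Supplying every zone of a city by van is expensive.
Costa and Silvestri~\cite{CS21} suggested supplying only $k$ zones, called \emph{seeds}, and leaving the rest of the work to the customers.
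The choice of the seeds is the \emph{Bike Spreading (\bs) problem}.
Its threshold version \tbs counts the zones that end up with enough bikes, and its uniform version \ubs adds up the square roots of the numbers of bikes in the zones.

The main result of~\cite{CS21} consists of three statements.
\tbs is NP-complete (their Theorem~5), \ubs is NP-complete (their Theorem~6), and \ubs has a $(1-1/e)$-approximation algorithm that takes $O(n^3(\log\tau+k))$ time for $n$ zones and $\tau$ steps (their Corollary~9).
The first is proved by a reduction from Dominating Set in regular graphs.
The second uses another reduction, from Exact Cover by 3-Sets, with separate nodes for sets and elements.
A concave maximization is then used twice, to exclude seeds on element nodes and to exclude overlapping sets.
The third goes through an induction on the steps, a proof of submodularity, and a theorem of Nemhauser, Wolsey and Fisher~\cite{NWF78}.

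Two observations shorten the hardness proof.
First, we ask whether two bikes meet, rather than whether every zone is served.
When bikes move as whole units, both objectives give full credit to a bike that is alone and less to bikes that share a zone, so one count handles both versions.
Second, in a single step the role of a zone as an origin does not interfere with its role as a destination.
The same node can therefore stand for a set and for an element, and there are no unwanted seeds to exclude.

The paper contains the following results.
\begin{itemize}
\item Section~\ref{sec:np} proves both NP-completeness statements with one reduction (Theorem~\ref{thm:np}). The same count also gives hardness on planar graphs.
\item Section~\ref{sec:approx} proves the $1-1/e$ guarantee from first principles, with running time $O(n^3\log\tau+kn^2)$ (Theorem~\ref{thm:greedy}).
\item Section~\ref{sec:bits}, which the proofs above do not use, discusses the cost model. As in~\cite{CS21}, membership in NP is shown with unit-cost arithmetic. We show that dropping this convention for \ubs would settle an open question on sums of square roots. The hardness results need no convention.
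\end{itemize}

\section{Preliminaries}

\subsection{Hardness of concave coverage}
Reductions with one layer of nodes for sets and another for elements are standard in Influence Maximization, following Kempe, Kleinberg and Tardos~\cite{KKT03}.
Apart from~\cite{CS21}, the work closest to ours is in committee elections.
Aziz et al.~\cite{AGG15} reduced Independent Set to Proportional Approval Voting by setting a target score that is reached only if no voter is represented twice.
Lemma~\ref{lem:count} below is that idea applied to bikes.
Skowron et al.~\cite{SFL16} and Sornat et al.~\cite{SVX22} proved hardness for general concave scores.
Carrying the reduction of~\cite{AGG15} over to \bs would again give two kinds of nodes, and one would have to equalize degrees and rule out seeds on voters.
Our reduction needs neither step.

\subsection{Greedy maximization}
The analysis of a greedy algorithm by showing that each step closes a $1/k$ fraction of the gap to the optimum is that of Nemhauser et al.~\cite{NWF78}.
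It is folklore that it applies to concave functions of non-negative sums.
Section~\ref{sec:approx} claims no new principle: it runs this argument directly on the square root, so that neither the general theorem nor the lemmas checking its hypotheses are needed.
For objectives of this form, the heavier method of relaxation and rounding is known to give better ratios~\cite{MS14,BFF21}.

\section{The Bike Spreading problem}\label{sec:model}
We recall the model of~\cite{CS21}.
A city is a directed graph on a set $V$ of $n$ nodes, with self-loops allowed.
Each edge $(u,v)$ has a rational weight $A_{uv}\ge 0$, the probability that a bike at $u$ moves to $v$.
We put $A_{uv}=0$ for non-edges, and require each row of the matrix $A$ to sum to $1$.

Given a \emph{seed set} $S\subseteq V$, we place $L$ bikes on each node of $S$ and none elsewhere.
One step multiplies the row vector of expected numbers of bikes by $A$.
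The \emph{load} of node $v$ after $\tau$ steps is therefore
\begin{equation}\label{eq:load}
\ell_S(v)=\sum_{u\in S}a_{uv},\qquad\text{where } a_{uv}=L\,(A^\tau)_{uv}\ge 0 .
\end{equation}
The rows of $A^\tau$ sum to $1$, so the loads sum to $L|S|$.
A \emph{spread} $\sigma(S)$ is a score computed from these loads.

\begin{definition}
An instance of \bs consists of a weighted graph as above and positive integers $L$, $\tau$ and $k\le n$.
The goal is to maximize $\sigma(S)$ over the seed sets of size $k$.
The decision version also receives an integer $\lambda$, and asks whether this maximum is at least $\lambda$.
\end{definition}

\paragraph*{\tbs version.}
The input includes a threshold $\gamma>0$, and the spread is $\sigma^{(T)}(S)=|\{v\in V:\ell_S(v)\ge\gamma\}|$.

\paragraph*{\ubs version.}
The spread is $\sigma^{(U)}(S)=\sum_{v\in V}\sqrt{\ell_S(v)}$.

\paragraph*{Cost model.}
The time bounds of~\cite{CS21}, including those for checking a certificate, implicitly charge one unit for an arithmetic operation, a comparison or a square root.
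We do the same until Section~\ref{sec:bits}.
Repeated squaring then gives all the numbers $a_{uv}$ in $O(n^3\log\tau+n^2)$ time.

\section{Theoretical analysis}
We treat the hardness of both versions first, and then the greedy algorithm for \ubs.

\subsection{NP-completeness}\label{sec:np}
The following count is all we need to know about the two spreads.

\begin{lemma}\label{lem:count}
Let $\sigma$ be either $\sigma^{(U)}$, or $\sigma^{(T)}$ with $\gamma=1$.
If all the loads of a seed set $S$ are integers, then $\sigma(S)\ge L|S|$ if and only if no load exceeds $1$.
\end{lemma}
\begin{proof}
A node of load $j$ contributes $\sqrt j$ or $\min\{j,1\}$ to the spread.
In both cases this equals $j$ for $j\in\{0,1\}$ and is less than $j$ for $j\ge2$.
The loads sum to $L|S|$.
\end{proof}

We reduce from \emph{Exact Cover by 3-Sets} (\xc), which is NP-complete~\cite{GJ79}.
Since $q$ disjoint triples fill a set of size $3q$, it can be stated as follows.
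\begin{itemize}
\item INSTANCE: a set $X=\{1,\dots,3q\}$ and a non-empty list $c_1,\dots,c_n$ of $3$-element subsets of $X$.
\item QUESTION: are some $q$ entries of the list pairwise disjoint?
\end{itemize}
Repeating an entry does not change the answer, so we may assume $n\ge 3q$.

The reduction reads the triples as adjacency lists.
The nodes are $1,\dots,n$, and node $u$ has an edge of probability $1/3$ to each of the three nodes in $c_u$.
We set $k=q$, $L=3$, $\tau=\gamma=1$ and $\lambda=3q$.
These values satisfy the restrictions $0<k<n$ and $0<\lambda\le n$ made in~\cite{CS21}.

\begin{theorem}\label{thm:np}
\tbs and \ubs are NP-complete, with certificates checked in the cost model of Section~\ref{sec:model}.
They are NP-hard, under ordinary polynomial-time reductions, even when $L=3$, $\tau=\gamma=1$ and every edge has probability $1/3$.
\end{theorem}
\begin{proof}
A seed set is a certificate, since~\eqref{eq:load} gives its loads and its spread in $O(n^3\log\tau+n^2)$ time.

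For hardness, let $S$ be any set of $q$ nodes of the graph above.
Each $u\in S$ sends one bike to each node of $c_u$, so
\[
\ell_S(v)=|\{u\in S: v\in c_u\}| .
\]
By Lemma~\ref{lem:count}, each of the two spreads reaches $3q$ if and only if none of these numbers exceeds $1$, that is, if and only if the triples $c_u$ with $u\in S$ are pairwise disjoint.
\end{proof}

For example, let $q=2$, $c_1=\{1,2,3\}$, $c_2=\{3,4,5\}$ and $c_3=\dots=c_6=\{4,5,6\}$.
The seed set $\{1,3\}$ leaves one bike on every node, and both spreads equal $6$.
The seed set $\{1,2\}$ gives the loads $(1,1,2,1,1,0)$, and the spreads drop to $5$ and $4+\sqrt2$.

As a by-product, Lemma~\ref{lem:count} shows that the graph used in~\cite{CS21} for \tbs alone also works for \ubs, if the source problem is changed.

\begin{corollary}
\tbs and \ubs are NP-hard on planar graphs in which each node has three neighbors and a self-loop.
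\end{corollary}
\begin{proof}
A \emph{perfect code} is a set of vertices that meets every closed neighborhood exactly once.
Deciding whether a $3$-regular planar graph has one is NP-complete~\cite{KK88}.
Such a code has $n/4$ vertices, so we may assume that $4$ divides $n$.
Give each vertex an edge of probability $1/4$ to itself and to each neighbor, and set $k=n/4$, $L=4$, $\tau=\gamma=1$ and $\lambda=n$.
The load of $v$ is the number of seeds in its closed neighborhood.
The $n$ loads sum to $n$, so by Lemma~\ref{lem:count} the spread reaches $n$ exactly when all of them equal $1$.
\end{proof}

\subsection{Approximation algorithm}\label{sec:approx}
In this section $\sigma=\sigma^{(U)}$.
The greedy algorithm starts from $S=\emptyset$ and, $k$ times, adds a node $u\notin S$ that maximizes $\sigma(S\cup\{u\})$.
Its analysis uses the inequality
\begin{equation}\label{eq:sqrt}
\sqrt{x+s+t}+\sqrt{x}\;\le\;\sqrt{x+s}+\sqrt{x+t}\qquad(x,s,t\ge0),
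\end{equation}
which, after squaring, amounts to $x(x+s+t)\le(x+s)(x+t)$, that is, to $st\ge0$.

\begin{theorem}\label{thm:greedy}
The greedy algorithm is a $(1-1/e)$-approximation algorithm for \ubs, and it runs in $O(n^3\log\tau+kn^2)$ time.
\end{theorem}
\begin{proof}
Let $S^*$ be an optimal seed set, and consider an iteration that extends $S$ to $S'$.
Let $h_v(t)=\sqrt{\ell_S(v)+t}-\sqrt{\ell_S(v)}$ be the gain from $t$ more bikes at $v$.
This function is increasing, $h_v(0)=0$, and~\eqref{eq:sqrt} says that $h_v(s+t)\le h_v(s)+h_v(t)$.
By~\eqref{eq:load} we have $\ell_{S^*}(v)\le\ell_S(v)+\sum_{u\in S^*\setminus S}a_{uv}$, and therefore
\[
\sigma(S^*)-\sigma(S)
\le\sum_{v\in V}h_v\Bigl(\sum_{u\in S^*\setminus S}a_{uv}\Bigr)
\le\sum_{u\in S^*\setminus S}\;\sum_{v\in V}h_v(a_{uv})
\le k\bigl(\sigma(S')-\sigma(S)\bigr).
\]
The last step holds because $\sum_v h_v(a_{uv})=\sigma(S\cup\{u\})-\sigma(S)$ is the non-negative gain that the algorithm maximizes over $u\notin S$.
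Rearranging gives $\sigma(S^*)-\sigma(S')\le(1-1/k)(\sigma(S^*)-\sigma(S))$.
As $\sigma(\emptyset)=0$, the gap after $k$ iterations is at most $(1-1/k)^k\sigma(S^*)\le\sigma(S^*)/e$.

For the time bound, compute the numbers $a_{uv}$ once and maintain the current loads.
Each of the $k$ iterations evaluates at most $n$ gains, in $O(n)$ time each.
\end{proof}

Theorems~\ref{thm:np} and~\ref{thm:greedy} together contain the three statements of~\cite{CS21}.

\subsection{Bit complexity}\label{sec:bits}
We close by saying what remains of membership in NP when bit operations are counted.

Suppose that $\tau$ is written in unary, which covers the small values of $\tau$ that motivate the problem.
If $D$ is the product of the denominators in $A$, then $D^tA^t$ has integer entries between $0$ and $D^t$.
All loads then have polynomially many bits, and \tbs is NP-complete in the usual sense.
For $\tau$ in binary the loads can have exponentially many bits, and we make no such claim.

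For \ubs there is an obstacle even when $\tau=1$; a similar one was noted in~\cite{BC23} for a knapsack problem.
The \emph{Square-Root Sum} problem asks whether $\sum_{i=1}^r\sqrt{b_i}\ge K$, for positive integers $b_1,\dots,b_r,K$ written in binary.
To our knowledge, its membership in NP is still open; see~\cite{ABKM09,Eld26}.

\begin{proposition}
Square-Root Sum reduces in polynomial time to \ubs with $k=\tau=1$.
\end{proposition}
\begin{proof}
Let $L=\sum_i b_i$ and $\lambda=K$.
Take nodes $0,1,\dots,r$ and, for each $i\ge1$, an edge $(0,i)$ of probability $b_i/L$ and a self-loop of probability $1$ at $i$.
The seed $0$ has spread $\sum_i\sqrt{b_i}$, and every other seed has spread $\sqrt L\le\sum_i\sqrt{b_i}$.
\end{proof}

Thus a proof that \ubs is in NP with bit costs would place Square-Root Sum in NP.
Neither~\cite{CS21} nor this paper gives one.

\section{Conclusion}
Both versions of the Bike Spreading problem are hard for the same reason: choosing seeds whose bikes never meet is a set packing problem.
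The greedy guarantee for \ubs needs only the linearity of the loads and inequality~\eqref{eq:sqrt}.
A remaining question is the exact bit complexity of \ubs, and of \tbs when the number of steps is written in binary.

\end{document}
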